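# STABILITY IN ONE PASS: A SHORT PROOF OF CONSISTENCY AND THE ROOT-$n$ RATE FOR FEDTINYTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedTinyTS fits a federated linear forecaster from robust lag summaries in one round. Its main theorem says that the fit converges to a population target, at rate $n^{-1/2}$ under further regularity. The original proof tracks the stochastic error through each operation, first for consistency and then for the rate. We give a shorter, self-contained proof by measuring the distance between sample and population with a single number. One plug-in lemma and one deterministic induction then give both conclusions, and randomness enters only in the last paragraph. The result covers the protocol as implemented, under hypotheses implied by the original ones.

## 1 INTRODUCTION

One-shot federated forecasting replaces repeated model exchange with a single upload of statistics. In FedTinyTS (Anonymous, 2027), each client runs a few steps of reweighted least squares and uploads two lag profiles. The server pools these profiles and solves a Toeplitz system. The main guarantee is Theorem 1 of that paper, which gives consistency and a root-$n$ rate for the resulting forecaster.

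A proof has to handle three features. **(1) Estimated arguments.** Medians and weighted moments are evaluated at a fit computed from the same dependent rows. **(2) Discontinuities.** The weight has a jump, the iteration stops early, and eigenvalues are selected by a threshold. **(3) Two conclusions.** Consistency must hold without the extra conditions used for the rate.

We use the fact that the protocol reads its rows only through averages and medians, and that a median can be located by two averages. Every other operation is Lipschitz near its population input. This includes stopping and eigenvalue selection, because a comparison between unequal numbers is locally constant. This note provides:

- a proof of the full theorem from one lemma and one induction, using no result of the source paper;
- a deterministic form of the theorem, from which a finite-sample tail inequality and a rate for the personalized forecaster follow directly.

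## 2 RELATED WORK

**The original proof.** The only earlier proof we know is in Appendices C.4–C.6 and C.8 of Anonymous (2027). The protocol, target, and conditions come from that paper. It also uses our three analytic tools: dominated convergence, quantile bracketing, and Weyl's inequality. It applies continuity or Lipschitz arguments to some individual steps, such as the precision cap. Section 5 lists the parts of its proof that become unnecessary.

**Plug-in estimators.** Studying an estimator through the continuity of a functional is classical (Hampel, 1971). So is deriving stochastic orders from deterministic ones (Mann & Wald, 1943; Pratt, 1959). Quantile bracketing appears in Serfling (1980), and the splitting of an average at an estimated parameter in van der Vaart & Wellner (2007). Johansen & Nielsen (2013) analyze a related iterated robust regression through a recursion for its error. We claim none of these ideas. Our contribution is the shorter argument they allow for this theorem.

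## 3 PROTOCOL AND POPULATION TARGET

Client $i\in\{1,\dots,N\}$ holds $n_i$ rows $(x,y)\in\mathbb R^L\times\mathbb R^H$, with empirical measure $\hat P_i$ and population law $P_i$. Put $n=\sum_i n_i$. The integers $L,H,N,T$, the multiplier $\kappa\ge1$, and the positive constants $\epsilon,\tau,a_0,b_0,d_0,c_{\rm H},b_{\rm MAD},\lambda_{\rm cap}$ are fixed.

For a law $Q$, write $Qg=\int g\,dQ$ and $\operatorname{med}_QZ=\inf\{v:Q(Z\le v)\ge\frac12\}$. For an empirical measure, this is the lower median $\operatorname{med}_{\rm lo}$.

### 3.1 Phase 1: Local Summaries

Define
$$S=(xx^\top,\,xy^\top),\qquad z_\Theta=\|y-\Theta^\top x\|_2,\qquad w(z,\delta)=\begin{cases}1,&z\le\delta,\\ \delta/(z+b_0),&z>\delta.\end{cases}$$
Given a law $Q$, start from $(G^0,C^0)=QS$ and compute
$$\begin{aligned}
\Theta^k&=(G^k+\epsilon I)^{-1}C^k,\\
m^k&=\operatorname{med}_Q z_{\Theta^k},\qquad D^k=\operatorname{med}_Q|z_{\Theta^k}-m^k|,\\
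\delta^k&=m^k+c_{\rm H}\max\{D^k/b_{\rm MAD},\,a_0\},\\
(G^{k+1},C^{k+1})&=Q\big[w(z_{\Theta^k},\delta^k)\,S\big],
\end{aligned}\tag{1}$$
ending with $\Theta^T$. Since $0<w\le1$, the moments are finite and $G^k\succeq0$ whenever $S$ is $Q$-integrable. The recursion is then well defined.

The stopping rule selects $(G,C)=(G^K,C^K)$, where
$$d^k=\frac{\|\Theta^k-\Theta^{k-1}\|_F}{\|\Theta^{k-1}\|_F+d_0},\qquad K=\min\big(\{1\le k<T:d^k<\tau\}\cup\{T\}\big).$$
With zero-based indices, the profiles $r\in\mathbb R^L$ and $s\in\mathbb R^H$ are
$$r[\ell]=\frac1{L-\ell}\sum_{a=0}^{L-\ell-1}G[a,a+\ell],\qquad s[h]=C[0,h].$$
Let $\mu_1\le\dots\le\mu_L$ be the eigenvalues of $G$, with mean $\bar\mu$. For $q\ge0$, the spectral scale is given by
$$J_\ell=\mathbf 1\{\mu_\ell\le\bar\mu(1+\sqrt q)^2\},\qquad \sigma^2=\max\Big\{a_0,\ \frac{\sum_\ell J_\ell\mu_\ell}{\sum_\ell J_\ell}\Big\}.\tag{2}$$
We always have $J_1=1$, because $0\le\mu_1\le\bar\mu$. Client $i$ uses $Q=\hat P_i$ and $q=L/n_i$, obtaining $(G_i,C_i,r_i,s_i,\sigma_i^2)$.

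### 3.2 Phase 2: Global Solve

Put $p_i=(n_i/n)/\sigma_i^2$, $u_i=1/\sigma_i^2$, and $\operatorname{cap}(v)_i=\min\{v_i,\kappa\operatorname{med}_{\rm lo}(v)\}$. The server computes
$$\begin{gathered}
(r_g,s_g)=\frac{\sum_i\operatorname{cap}(p)_i\,(r_i,s_i)}{\sum_i\operatorname{cap}(p)_i},\qquad
\lambda=\min\Big\{\frac{N}{\sum_i\operatorname{cap}(u)_i}\cdot\frac Ln,\ \lambda_{\rm cap}\Big\},\\
A_g=\mathcal T(r_g)+\lambda I,\qquad \Theta_g=A_g^{-1}\mathcal H(r_g,s_g).
\end{gathered}\tag{3}$$
Here $\mathcal T(r)[a,b]=r[|a-b|]$, and $\mathcal H(r,s)[a,h]$ is entry $L+h-a$ of the concatenation $(r,s)$. Both maps are linear. The source uses $np_i$ in place of $p_i$, and the factor $n$ cancels in (3). As there, probability statements assign an estimator the value zero if its system is singular.

### 3.3 Population Target

Let $c_i$ be the limiting share of rows held by client $i$. A star marks the result of the same computation after the substitution
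$$(\hat P_i,\ q,\ n_i/n,\ 1/n)\ \longmapsto\ (P_i,\ 0,\ c_i,\ 0).$$
Thus $\lambda^*=0$ and $\Theta_g^*=\mathcal T(r_g^*)^{-1}\mathcal H(r_g^*,s_g^*)$, which is the source's target.

## 4 THEORETICAL ANALYSIS

### 4.1 Assumptions

Fix a client and a step $k<T$. That step uses three families of functions of a row:

| Family | Parameter $\theta$ | Population value $\theta^*$ |
|---|---|---|
| $Z_\theta=z_\Theta$ | $\Theta$ | $\Theta^{k*}$ |
| $Z_\theta=\lvert z_\Theta-m\rvert$ | $(\Theta,m)$ | $(\Theta^{k*},m^{k*})$ |
| $W_\theta=w(z_\Theta,\delta)S$ | $(\Theta,\delta)$ | $(\Theta^{k*},\delta^{k*})$ |

For either family $Z_\theta$, put $\nu(\theta)=\operatorname{med}_{P_i}Z_\theta$. The class $\mathcal G_i$ consists of the entries of $S$ and, for all $k<T$, the entries of $W_\theta$ and the indicators $\mathbf 1\{Z_\theta\le v\}$. Here $\theta$ and $v$ range over fixed neighborhoods of $\theta^*$ and $\nu(\theta^*)$. Set
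$$U_i=\sup_{g\in\mathcal G_i}|\hat P_ig-P_ig|.$$
The following conditions apply to every client and step, with limits taken as all $n_i\to\infty$.

**Assumption 1 (Uniform law).** $P_i[\|x\|_2^2+\|x\|_2\|y\|_2]<\infty$ and $U_i\xrightarrow{p}0$.

**Assumption 2 (Medians and cutoffs).** Each $Z_{\theta^*}$ has a positive density near its median, and $P_i(z_{\Theta^{k*}}=\delta^{k*})=0$.

**Assumption 3 (No stopping tie).** $d^{k*}\ne\tau$ for $1\le k<T$.

**Assumption 4 (Invertibility).** $\mathcal T(r_g^*)$ is nonsingular.

**Assumption 5 (Shares and no spectral tie).** $n_i/n\to c_i>0$, and $\mu_\ell^*\ne\bar\mu^*$ for $2\le\ell\le L$.

Each follows from the source's assumption with the same number. For Assumptions 1, 2, 3, and 5, we have only dropped clauses. The source's Assumption 4 requires every $\mathcal T(r_i^*)$ to be positive definite, so their convex combination $\mathcal T(r_g^*)$ is nonsingular.

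The rate conditions are those of the source's Section C.3.1.

- **(R1)** $U_i=O_p(n_i^{-1/2})$ and $n_i/n-c_i=O(n^{-1/2})$.
- **(R2)** The maps $\theta\mapsto\nu(\theta)$ and $\theta\mapsto P_iW_\theta$ are Lipschitz near $\theta^*$. There are $f_0,\zeta_0>0$ such that, for all $\theta$ near $\theta^*$, $Z_\theta$ has density at least $f_0$ within distance $\zeta_0$ of $\nu(\theta)$.

### 4.2 Stable Statistics

To each data set, of any size, attach the positive number
$$\Delta=\max_i\big(U_i+|n_i/n-c_i|+n_i^{-1/2}\big).$$
Call a statistic $V$ *stable* if it is defined whenever $\Delta$ is small enough and
$$V-V^*=o(1)\qquad\text{as }\Delta\to0.$$
When (R2) is assumed, we require the stronger bound $V-V^*=O(\Delta)$. Both statements are deterministic and uniform over data sets. Everything below holds under either reading.

**Composition rule.** *If $V$ is a finite tuple of stable statistics and $\varphi$ is Lipschitz on a neighborhood of $V^*$, then $\varphi(V)$ is stable.*

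Indeed, for small $\Delta$ the point $V$ lies in that neighborhood, so $\varphi(V)-\varphi(V^*)=O(\|V-V^*\|)$. The rule applies to:

- sums, products, norms, and order statistics of a fixed number of entries, including maxima and minima;
- division near a nonzero denominator and inversion near a nonsingular matrix, since both are smooth;
- ordered eigenvalues of symmetric matrices, by Weyl's inequality $|\mu_\ell(A)-\mu_\ell(B)|\le\|A-B\|_2$ (Bhatia, 1997, Corollary III.2.6);
- the comparisons $\mathbf 1\{a<b\}$ and $\mathbf 1\{a\le b\}$ near a point with $a\ne b$, where they are constant.

It remains to treat the operations that read the rows.

**Lemma 1 (Plug-in averages and medians).** *Fix a client and a step, and drop the client index. Under Assumptions 1 and 2, if $\hat\theta$ is stable with limit $\theta^*$, then $\hat PW_{\hat\theta}$ and $\operatorname{med}_{\hat P}Z_{\hat\theta}$ are stable, with limits $PW_{\theta^*}$ and $\nu(\theta^*)$.*

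The parameter $\hat\theta$ may depend on the rows in any way. It is held fixed inside every integral.

*Proof.* Let $g_\theta$ be an entry of $W_\theta$, or an indicator $\mathbf 1\{Z_\theta\le v\}$ with $v$ fixed near $\nu(\theta^*)$. For a given row, $\theta\mapsto g_\theta$ is continuous at $\theta^*$ unless $z_{\Theta^{k*}}=\delta^{k*}$ in the first case or $Z_{\theta^*}=v$ in the second. These events are $P$-null by Assumption 2. Since $|g_\theta|\le1+\|x\|_2^2+\|x\|_2\|y\|_2$, dominated convergence makes $Pg_\theta$ continuous at $\theta^*$. For small $\Delta$ we have $g_{\hat\theta}\in\mathcal G$, so
$$|\hat Pg_{\hat\theta}-Pg_{\theta^*}|\le\Delta+|Pg_{\hat\theta}-Pg_{\theta^*}|=o(1).\tag{4}$$
For entries of $W_\theta$, (R2) improves this bound to $O(\Delta)$. This proves the claim for averages.

The sample median of $Z_{\hat\theta}$ lies within $\zeta$ of a number $v_0$ whenever
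$$\hat P(Z_{\hat\theta}\le v_0-\zeta)<\tfrac12<\hat P(Z_{\hat\theta}\le v_0+\zeta).\tag{5}$$
Take $v_0=\nu(\theta^*)$ and any small fixed $\zeta>0$. By Assumption 2, (5) holds with $(P,\theta^*)$ in place of $(\hat P,\hat\theta)$. By (4), it holds as written for small $\Delta$. The error of the median is therefore $o(1)$.

Under (R2), take instead $v_0=\nu(\hat\theta)=\nu(\theta^*)+O(\Delta)$ and $\zeta=2\Delta/f_0$. For small $\Delta$, we have $\zeta\le\zeta_0$ and both indicators in (5) belong to $\mathcal G$. By the density bound, the two events have $P$-probability at most $\frac12-2\Delta$ and at least $\frac12+2\Delta$, respectively. Passing to $\hat P$ changes each by at most $\Delta$. So (5) holds and the error is $O(\Delta)$. ∎

### 4.3 Convergence of the Global Solve

**Theorem 1 (Consistency and rate; Anonymous, 2027, Theorem 1).** *Under Assumptions 1–5, $A_g$ is nonsingular with probability tending to one, and*
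$$r_g\xrightarrow{p}r_g^*,\qquad s_g\xrightarrow{p}s_g^*,\qquad \Theta_g\xrightarrow{p}\Theta_g^*.$$
*If (R1) and (R2) also hold, all three errors are $O_p(n^{-1/2})$.*

*Proof.* We show that every quantity in Sections 3.1 and 3.2 is stable. The inputs $(G^0,C^0)$, $\sqrt q=\sqrt{L/n_i}$, $n_i/n$, and $1/n$ are stable by the definition of $\Delta$.

Suppose $(G^k,C^k)$ is stable. Then so is $\Theta^k$, because $G^{k*}+\epsilon I\succ0$. If $k<T$, Lemma 1 gives stability of $m^k$ and then of $D^k$. The composition rule gives stability of $\delta^k$, and Lemma 1 gives that of $(G^{k+1},C^{k+1})$. By induction, everything in (1) is stable.

Only the composition rule is needed from here. Each $d^k$ is stable, since its denominator is at least $d_0$. By Assumption 3, the comparisons defining $K$ agree with their population values for small $\Delta$, so $K=K^*$. Hence $G,C,r,s,\mu_\ell$, and $\bar\mu$ are stable. The threshold in (2) is stable with limit $\bar\mu^*$. Assumption 5 therefore makes $J_2,\dots,J_L$ stable, and $J_1=1$.

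At the population point, the denominators used in (2) and (3) are positive: $\sum_\ell J_\ell^*\ge1$, each scale is at least $a_0$, and capping preserves positivity. Also, $A_g^*=\mathcal T(r_g^*)$ is nonsingular by Assumption 4. Thus $r_g$, $s_g$, $A_g^{-1}$, and $\Theta_g$ are stable. In particular, $A_g^{-1}$ exists for small $\Delta$.

Now let the data be random. Assumptions 1 and 5 give $\Pr(\Delta\le t)\to1$ for every $t>0$, which yields nonsingularity and consistency. Under (R2), the errors are at most $M\Delta$ on $\{\Delta\le t\}$ for some constants $M,t>0$. Under (R1), $\Delta=O_p(n^{-1/2})$, because every $c_i>0$. ∎

### 4.4 Further Consequences

The two statements below are not needed for Theorem 1.

**Corollary 1 (Tail inequality).** *Under Assumptions 1–5 and (R2), there are $M,t_0>0$, independent of the sample sizes, such that*
$$\Pr\big(\|\Theta_g-\Theta_g^*\|_F>Mt\big)\le\sum_i\Pr(U_i>t)$$
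*whenever $\max_i(|n_i/n-c_i|+n_i^{-1/2})\le t\le t_0$.*

*Proof.* If every $U_i\le t$, then $\Delta\le2t$. Apply the stability of $\Theta_g$. ∎

The protocol's third phase forms the personalized forecaster
$$\Theta_i=\big(G_i+\gamma_i\mathcal T(r_g)+\gamma_iI\big)^{-1}\big(C_i+\gamma_i\mathcal H(r_g,s_g)\big),$$
where
$$\gamma_i=\Big(\frac{\sigma_i^2}{r_i[0]+a_0}\Big)^2\max\Big\{0,\ \frac{r_i^\top r_g}{\|r_i\|_2\|r_g\|_2+a_0}\Big\}.$$

**Corollary 2 (Personalized forecaster).** *Suppose Assumptions 1–5 hold and that $G_i^*\succ0$ and $\mathcal T(r_g^*)\succ0$, as the source's Assumption 4 ensures. Then $\Theta_i\xrightarrow{p}\Theta_i^*$. Under (R1) and (R2), the error is $O_p(n^{-1/2})$.*

The source proves this convergence without a rate.

*Proof.* Both denominators in $\gamma_i$ are at least $a_0$. Since $\gamma_i^*\ge0$, the population matrix being inverted is positive definite. The composition rule makes $\Theta_i$ stable, and the last paragraph of the proof of Theorem 1 applies. ∎

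## 5 COMPARISON WITH THE ORIGINAL PROOF

The whole proof consists of Sections 4.2 and 4.3. Table 1 shows what replaces each part of the original argument.

**Table 1: The two proofs of Theorem 1.**

| Original argument | Present argument |
|---|---|
| One induction for consistency (Lemma 2) and another for the rate (Lemma 3) | One induction |
| Convergence of residual laws for medians, and a separate argument for weighted moments | Equation (4) serves both |
| Three perturbation identities for normal equations, and expansions for precisions, weights, and pooled profiles | Composition rule |
| Gap events for stopping and spectral selection, and a tail split at the random stopping index | Comparisons are locally constant |
| Positive definiteness of every client's sample matrices (Lemma 4) | Not needed |
| High-probability events and union bounds throughout | One event, $\{\Delta\le t\}$ |

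The proof also uses fewer hypotheses. It needs neither continuity of the densities nor the uniform anti-concentration bound at the cutoff. One nonsingularity condition replaces all the client-wise eigenvalue bounds.

The source's Theorem 2 is a separate population bound on compression error. Its proof is already a single subtraction of normal equations, and we claim no simplification of it.

## 6 CONCLUSION

The FedTinyTS estimator tends to its target as the discrepancy $\Delta$ tends to zero, and its error is $O(\Delta)$ under (R2). Consistency and the root-$n$ rate follow by inserting the stochastic order of $\Delta$. As in the source, the dimensions and iteration count are fixed, and the uniform law for dependent rows is assumed. The constants depend on the population laws and are not computed here.
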